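# Spline Regression in Every Norm in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sketching accelerates P-spline regression and $\ell_1$ Kronecker product regression by removing rows, but it leaves a cost polynomial in the number of unknowns. We show that for splines in fixed dimension the whole problem can be solved approximately in nearly linear time. The input is a set of $n$ points with convex losses, and a budget on the $L_p$ norm of the derivatives of order $\ell$. We find a spline that exceeds the budget by a factor of at most $1+\epsilon$ and fits the data as well as any function within the budget, up to an additive $\delta$. For polynomially bounded inputs this takes $n\cdot\mathrm{poly}(\log(n/\delta)/\epsilon)$ time, and the spline can be required to be nonnegative everywhere. The result holds for scattered data whenever $\ell p$ exceeds the dimension, and a version for P-splines holds for all $1\le p\le\infty$. As a consequence, $(1+\epsilon)$-optimal $C^\ell$ and Sobolev interpolants can be computed in nearly linear time, in every order and dimension. The main step is to approximate all of these problems by convex programs of polylogarithmic treewidth.

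## 1 INTRODUCTION

In spline regression we observe responses at points $u_1,\dots,u_n\in\mathbb R^q$, and we look for a function that fits them and has small derivatives of order $\ell$. The P-spline method of Eilers and Marx (1996) expands the function in $d$ tensor product B-splines and minimizes $\|Ax-b\|_2^2+\lambda\|Lx\|_2^2$. Here $A$ evaluates the basis at the data, and $L$ takes differences of order $\ell$ along each axis.

Many applications need something other than least squares. An $\ell_1$ loss resists outliers, and a density must be nonnegative. The penalty $\|Lx\|_1$, known as Kronecker trend filtering, adapts to uneven smoothness (Sadhanala et al., 2021), while $\|Lx\|_\infty$ enforces smoothness everywhere.

Diao, Song, Sun and Woodruff (2018) gave sketching algorithms for three such problems with Kronecker product designs: P-splines, nonnegative regression and $\ell_1$ regression. Later work lowered the cost of reducing the number of rows (Diao et al., 2019; Musco et al., 2022). These algorithms still solve a problem in $d$ unknowns in $\mathrm{poly}(d)$ time, which Fahrbach et al. (2022) made subquadratic for ridge regression. For first differences, graph algorithms give almost linear time even with constraints (Chen et al., 2021, 2022), but they do not handle higher differences.

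The scattered data problem has been studied as an algorithmic form of the Whitney extension problem. An interpolant whose norm is within a large constant of optimal can be found in $O(n\log n)$ operations, both in $C^\ell$ (Fefferman and Klartag, 2009) and in Sobolev spaces with $p>q$ (Fefferman et al., 2014). For a factor $1+\epsilon$ in $C^\ell$, Fefferman (2009) solves a linear program of size $e^{O(1/\epsilon)}n$, and Fefferman (2012) obtains $C(\epsilon)\,n\log n$ operations for $C^2(\mathbb R^2)$.

Less is known under constraints. Nonnegative interpolation satisfies a finiteness principle (Fefferman et al., 2017), but the fast algorithms we know of need $\ell\le2$ and lose a constant factor (Fefferman et al., 2023). For convex constraints at the data points, Fefferman and Guillén Pegueroles (2021) lose a constant factor and also enlarge the constraint sets.

This leaves two questions. Can splines be fitted in nearly linear time under general norms, losses and constraints? And can this be done while losing only a factor $1+\epsilon$?

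### 1.1 Our Contributions

We answer both questions affirmatively in every fixed dimension and order.

Theorem 4.1 treats P-splines. It allows a robust loss, an $\ell_p$ penalty and nonnegativity in the same problem, and its running time is nearly linear in $n+d$. Unlike the sketching results, it relies on the locality of $A$ and $L$, and it needs the data in each nonempty knot cell to be well spread.

Our main result, Theorem 5.2, has no fixed knots and makes no assumption on the positions of the data. It allows any convex Lipschitz losses, and any seminorm of the derivatives that controls the pure derivatives of order $\ell$. The special case $\ell=1$, $p=\infty$ with linear losses is the dual of geometric transportation, where a comparable bound is known (Khesin et al., 2019).

Corollary 5.3 gives $(1+\epsilon)$-optimal interpolation in $C^\ell(\mathbb R^q)$ and $W^{\ell,p}(\mathbb R^q)$. It also covers exact interval constraints, and nonnegative interpolation of positive data. To our knowledge, no nearly linear time algorithm was known for any of these tasks for general $\ell$ and $q$. Our bound has polylogarithmic factors in $n$ and in the separation of the points, whereas the $O(n\log n)$ bounds above do not depend on the separation.

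The method is divide and conquer. A sharp cut would create a jump, and smoothing the jump would change function values that a constraint may have fixed. We therefore let the two sides overlap, fit the data in the overlap on both sides, and blend the two fits. A blend is a convex combination, so it preserves convex constraints and does not increase the average loss. Blending adds a smoothness cost that depends only on the difference of the two fits. This cost is small if both fits are close to a common coarse piecewise polynomial, which has few parameters. The two sides interact only through these parameters, so recursion gives a convex program of small treewidth.

Several ingredients are borrowed. The coarse polynomials play the role of the portals of Arora (1998). Gluing local fits goes back to Whitney (1934), and Fefferman (2009) uses slowly varying partitions of unity to lose only a factor $1+\epsilon$. The final program is solved by the algorithm of Dong, Lee and Ye (2021). Our contribution is the reduction to small treewidth.

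### 1.2 Notation

The dimension $q$, the order $\ell\ge1$, the exponents $p\in[1,\infty]$ and $p_0\in[1,\infty)$, and the B-spline degree are fixed. Constants $C,c$ and the degree of $\mathrm{poly}(\cdot)$ may depend on them. In the algorithms, $C_1$ is a sufficiently large constant, and $c_1$ is then chosen sufficiently small. We take $\epsilon,\delta\in(0,1)$ and $U\ge2$.

Time counts operations on real numbers. Evaluating a given loss, seminorm or power costs $O(1)$. When $p=\infty$, a weighted $p$-norm means the unweighted maximum. We write $\mathcal P$ for the polynomials of degree less than $\ell$ in each variable.

P-spline coefficients are indexed by $G=\{0,\dots,d_0-1\}^q$, so $d=d_0^q$. Let $\Delta_j$ be the forward difference along axis $j$. The matrix $L$ has a row $(k,j)$ whenever $k,k+\ell e_j\in G$, and $(Lx)_{k,j}=\Delta_j^\ell x(k)$.

**Definition 1.1 (Locally Conditioned Design).** A matrix $A\in\mathbb R^{n\times G}$ is *$\kappa$-locally conditioned* if its rows are given in groups $A_c$ with two properties. The set $\Lambda_c$ of nonzero columns of $A_c$ has diameter $O(1)$. The largest and smallest values of $\|A_cz\|_{p_0}/\|z\|_{p_0}$ over $z\in\mathbb R^{\Lambda_c}$ have ratio at most $\kappa$.

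For B-splines, a group consists of the observations in one knot cell. Empty cells and arbitrary weights on the groups are allowed. On one axis, equally spaced data with more points per knot interval than the degree give $\kappa=O(1)$. The values of $\kappa$ multiply under Kronecker products, as one sees by applying one factor at a time.

For scattered data let $\Omega=[0,1]^q$, and let $Jf=(\partial^\alpha f)_{|\alpha|\le\ell}$ be the jet of $f$.

**Definition 1.2 (Roughness).** A seminorm $\nu$ on jets is *$\Gamma$-admissible* if
$$\max_j|J_{\ell e_j}|\le\nu(J)\le\Gamma\max_{|\alpha|\le\ell}|J_\alpha|.$$
We set $R_B(f)=\|\nu(Jf)\|_{L_p(B\cap\Omega)}$ and $R(f)=R_\Omega(f)$.

Up to scaling, this includes the $C^\ell$ and Sobolev norms, the thin-plate seminorm, and $L_p$ norms of any matrix norm of the Hessian.

## 2 BACKGROUND: CONVEX PROGRAMS OF SMALL TREEWIDTH

**Theorem 2.1** (Dong et al., 2021, Theorem 1.3). *Consider minimizing $c^\top x$ subject to $Bx=b$ and $x\in K=\prod_iK_i$. Here $B$ has full row rank and $k$ columns, and each $K_i$ is a convex set of dimension $O(1)$ with an $O(1)$ time membership test. Join two rows of $B$ if they involve a common block $x_i$, and suppose a tree decomposition of this graph of width $\tau$ is given. Suppose also that $K$ has diameter $R$, that $K$ contains a ball of radius $r$ centered at a solution of $Bx=b$, and that a ball of radius $r$ in each $K_i$ is given. Then, for $0<\varepsilon\le1/2$, a feasible point within $\varepsilon\|c\|_2R$ of the optimum can be found in expected time $\widetilde O(k\tau^2\log(R/r)\log(R/(r\varepsilon)))$.*

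We use this theorem in the following form. Let the variables $\xi\in[-V,V]^k$, $V\ge2$, be placed in bags of size at most $\tau$ at the nodes of a tree, so that the bags containing any one variable are connected.

Call a matrix $H$ *local* if it has $O(1)$ rows, entries bounded by $V$, and all its nonzero columns in one bag. A *local term* is $\psi(H\xi)$, with $\psi$ convex and $|\psi(z)|\le V(2+\|z\|)^{O(1)}$. A *local constraint* is $H\xi\in K$, with $K$ closed and convex. Evaluating $\psi$ and testing membership in $K$ must take $O(1)$ time.

**Lemma 2.2.** *Let $\Psi_0,\Psi_1,\Psi_2$ be sums of local terms. Consider minimizing $\Psi_0$ subject to $\Psi_1,\Psi_2\le1$ and a list of local constraints. Let $Z$ be the total number of bags, terms and constraints. Suppose we are given $\xi_0\in[-V/2,V/2]^k$ with $\Psi_1(\xi_0),\Psi_2(\xi_0)\le1/2$, such that each constraint set contains the ball of radius $1/V$ about its $H\xi_0$. Then a feasible point within $\delta$ of the optimum can be found in expected time $Z\cdot\mathrm{poly}(\tau,\log(ZV/\delta))$.*

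The proof is in Appendix B.1.

## 3 TENSOR PRODUCT PARTITIONS OF UNITY

Overlapping cuts duplicate data, so $T$ levels of recursion could create $2^T$ copies of a point. We prevent this on each axis by cutting different copies in different places. We then take the tensor product over the axes.

For a node $v$ at level $t$ of a rooted tree, let $w_v=2^{-t}$ and let $\pi v$ be its parent. For a box $B_v$, let $B_v^+=B_v+[-w_v,w_v]^q$.

**Lemma 3.1.** *Let $u_1,\dots,u_n\in\Omega$, $T\ge6$ and $\mu=(T+1)^{q+1}$. In time $n\cdot\mathrm{poly}(T,\log n)$ one can build a tree of depth $T$ with $O(n\mu^2)$ nodes and $O(1)$ children per node. Each node has a box $B_v\subseteq\Omega$ and a piecewise polynomial $\theta_v\in C^\ell(\Omega)$, and the following hold.*

1. *$\theta_{\rm root}=1$ and $\theta_v\ge0$. At an internal node, $\theta_v$ is the sum of the functions of its children.*
2. *$\theta_v=0$ outside $B_v$, and $|\partial^\alpha\theta_v|\le Cw_v^{-|\alpha|}$ for $|\alpha|\le\ell$.*
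3. *$B_v\subseteq B_{\pi v}$, the corners of $B_v$ lie in $w_v\mathbb Z^q$, and $0<\mathrm{vol}(B_v)\le C\mu w_v^q$.*
4. *Every point lies in at most $\mu$ of the boxes $B_v^+$.*
5. *Every side of a leaf's box is shorter than $1$. A leaf whose box contains some $u_i$ has level $T$.*

The proof is in Appendix B.2. By property 1, the functions at the leaves sum to $1$.

Property 1 also gives the identity behind the small treewidth. Let $D$ be a derivative or difference of positive order, evaluated at a point. For any numbers $z_v$,
$$\sum_{v\text{ leaf}}(D\theta_v)\,z_v=\sum_{v\ne\rm root}(D\theta_v)(z_v-z_{\pi v}).\tag{1}$$
To see this, write each leaf value as $z_{\rm root}$ plus the increments along its path, exchange the sums, and use $D1=0$. The left side combines leaves that may be far apart in the tree. Each term on the right involves only a node and its parent.

## 4 P-SPLINES IN GENERAL NORMS

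We bound the penalty by a budget $M$, which we scale to $1$. Let $N$ be the least power of two with $N\ge d_0$. In this section the tree is built on the points of $G$ in the dilated cube $[0,N]^q$, so that $w_v=N2^{-t}$. We delete the nodes whose boxes miss $G$, since their functions vanish on $G$. For a small power of two $\eta$, let $s_v=\eta w_v$.

A row $(k,j)$ of $L$ is *active* at $v$ if $k$ is within distance $\ell$ of $B_v$. Let $S_v(k)\subseteq G$ be the cube with $2s_v$ points per side that starts, on each axis $i$, at $\min\{s_v\lfloor k_i/s_v\rfloor,\,d_0-2s_v\}$. When $s_v\ge\ell$, this cube contains the support of the row.

A leaf stores an array $y_v$ on $G\cap B_v^+$. An internal node stores a polynomial in $\mathcal P$ for each cube $S_v(k)$ of an active row. For an active row and $0\le r<\ell$, put
$$z_v(k,j,r)=\Delta_j^rg\,(k+(\ell-r)e_j),$$
where $g=y_v$ at a leaf, and $g$ is the polynomial of $S_v(k)$ otherwise. Summing over active rows, define the *energy* and the *mismatch* by
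$$\mathcal E^p=\sum_{v\text{ leaf}}\sum_{k,j}\theta_v(k)\,|\Delta_j^\ell y_v(k)|^p,\qquad
\mathcal D^p=\sum_{v\ne\rm root}\sum_{k,j,r}\big|w_v^{r-\ell}(z_v-z_{\pi v})(k,j,r)\big|^p.$$

For each group of rows, fix $k_c\in\Lambda_c$ and let $V_c$ be the set of leaves whose boxes meet $\Lambda_c$. Put $\omega_{v,c}=\theta_v(k_c)+C_1\kappa\eta$ and $W=1+C_1\kappa\mu\eta$. Given convex functions $\phi_k$ of the coefficients, the objective is
$$\widetilde\Phi=W^{p_0-1}\sum_c\sum_{v\in V_c}\omega_{v,c}\|A_cy_v-b_c\|_{p_0}^{p_0}+\sum_{v\text{ leaf}}\sum_{k\in G\cap B_v}\theta_v(k)\,\phi_k(y_v(k)).$$

**Algorithm 1** (P-spline regression in general norms)

1. Use the overlap bound $\mu=(1+\log_2N)^{q+1}$. Let $\eta$ be the largest power of two with $\eta\le c_1\epsilon/(\kappa\mu^2)$.
2. Let $T$ be the largest integer with $\eta N2^{-T}\ge\ell$. If $T<6$, apply Lemma 2.2 to the original problem with a single bag, and stop.
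3. Build the tree. Minimize $\widetilde\Phi$ to within $\delta$, subject to $\mathcal E\le1$ and $\mathcal D\le C_1\mu\eta$. For nonnegative regression, also require $y_v\ge0$.
4. Return $\widehat x=\sum_{v\text{ leaf}}\theta_vy_v$.

**Theorem 4.1 (P-spline regression).** *Let $1\le p\le\infty$ and $M\in[1/U,U]$. Let $A$ be $\kappa$-locally conditioned, let the entries of $A$ and $b$ be bounded by $U$, and let each $\phi_k$ be convex and $U$-Lipschitz. Algorithm 1 returns $\widehat x$ with $\|L\widehat x\|_p\le(1+\epsilon)M$ and*
$$\|A\widehat x-b\|_{p_0}^{p_0}+\sum_k\phi_k(\widehat x_k)\le(1+\epsilon)\|Ax-b\|_{p_0}^{p_0}+\sum_k\phi_k(x_k)+\delta$$
*for every $x$ with $\|Lx\|_p\le M$ and $\|x\|_\infty\le U$. The same holds with $\widehat x$ and $x$ both required to be nonnegative. The expected time is $(n+d)\cdot\mathrm{poly}(\kappa\log(ndU/\delta)/\epsilon)$.*

The proof is in Appendix B.3. A penalized objective is handled by trying the $O(\epsilon^{-1}\log U)$ budgets that are powers of $1+\epsilon$. This also approximates the whole tradeoff between fit and smoothness.

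## 5 SPLINE REGRESSION ON SCATTERED DATA

Now let $u_1,\dots,u_n\in\Omega$ be arbitrary, and let $\Phi(f)=\sum_i\phi_i(f(u_i))$. We assume $\ell p>q$, so that functions in $W^{\ell,p}$ are continuous. Set $a=\min\{1,\ell-q/p\}>0$.

### 5.1 A Convex Program of Small Treewidth

Take the tree of Lemma 3.1 and a small power of two $\eta$. Divide $B_v$ into cubic *cells* of side $h_v=\eta^{\ell+3}w_v$. Each node stores a function $g_v$ on $B_v$:

- At a leaf, $g_v$ is a tensor product spline of degree $\ell+1$ with simple knots $h_v\mathbb Z$ on each axis. In particular it is $C^\ell$.
- At an internal node, $g_v$ is a separate polynomial in $\mathcal P$ on each cell. It need not be continuous, and its derivatives are taken cell by cell.

On each cell of a leaf, let $\omega_v$ be $\eta$ plus the value of $\theta_v$ at the center of the cell. For small $\eta$, property 2 gives $\theta_v\le\omega_v\le\theta_v+2\eta$ on $B_v$. Define
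$$\|g\|_v=\Big\|\max_{|\beta|<\ell}w_v^{|\beta|-\ell}|\partial^\beta g|\Big\|_{L_p(B_v)}.$$
The energy, mismatch and objective are now
$$\mathcal E(g)^p=\sum_{v\text{ leaf}}\int_{B_v}\omega_v\,\nu(Jg_v)^p,\qquad \mathcal D(g)^p=\sum_{v\ne\rm root}\|g_v-g_{\pi v}\|_v^p,$$
$$\widetilde\Phi(g)=\sum_{v\text{ leaf}}\ \sum_{i:\,u_i\in B_v}\theta_v(u_i)\,\phi_i(g_v(u_i)).$$

**Theorem 5.1 (Structure theorem).** *Let $\eta\le c/\mu$.*

*(a) For every family $g$, the function $F=\sum_{v\text{ leaf}}\theta_vg_v$ is in $C^\ell(\Omega)$ and satisfies*
$$R(F)\le\mathcal E(g)+C\Gamma\mu\,\mathcal D(g),\qquad\Phi(F)\le\widetilde\Phi(g).$$

*(b) For every $f\in C^\ell(\Omega)$ with $R(f)\le1$, there is a family $g$ with*
$$\mathcal E(g)\le1+C\Gamma\mu^2\eta^a,\qquad\mathcal D(g)\le C\mu^2\eta^a.$$
*It satisfies $|g_v-f|\le Cw_v^a$ on $B_v$ at every node, and $g_v\ge f$ on $B_v$ at every leaf.*

The proof is in Appendix B.4. To avoid integrals, define $\overline{\mathcal E}$ and $\overline{\mathcal D}$ by dividing each cell into $\eta^{-q}$ equal cubes and using the midpoint rule.

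**Algorithm 2** (Spline regression on scattered data)

1. Scale the budget to $M=1$, and build the tree with $T=\lceil C_1\log(nU/\delta)\rceil$.
2. Let $\eta$ be the largest power of two with $\eta^a\le c_1\epsilon/(\Gamma\mu^3)$.
3. Minimize $\widetilde\Phi$ to within $\delta/2$, subject to $\overline{\mathcal E}\le1+\epsilon/2$ and $\overline{\mathcal D}\le C_1\mu^2\eta^a$. For nonnegative regression, also require $g_v\ge0$ on every cell of every leaf.
4. Return $F=\sum_{v\text{ leaf}}\theta_vg_v$.

**Theorem 5.2 (Main result).** *Let $\ell p>q$ and $M\in[1/U,U]$. Let $\nu$ be $\Gamma$-admissible, and let each $\phi_i$ be convex and $U$-Lipschitz. Algorithm 2 returns a piecewise polynomial $F\in C^\ell(\Omega)$ such that*
$$R(F)\le(1+\epsilon)M\qquad\text{and}\qquad\Phi(F)\le\Phi(f)+\delta$$
*for every $f\in W^{\ell,p}(\Omega)$ with $R(f)\le M$ and $\|f\|_\infty\le U$. The same holds with $F$ and $f$ both required to be nonnegative on all of $\Omega$. The expected time is*
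$$n\cdot\mathrm{poly}\big(\Gamma\log(nU/\delta)/\epsilon\big).$$
*Afterwards, $JF$ can be evaluated at any point in $\mathrm{poly}(\Gamma\log(nU/\delta)/\epsilon)$ time.*

### 5.2 Nearly Optimal Interpolation

The dependence on $\delta$ is polylogarithmic, so we can make the errors at the data tiny and then remove them. Fix any norm $\nu$ on jets, and let $\|F\|_X=\|\nu(JF)\|_{L_p(\mathbb R^q)}$. This is a $C^\ell$ norm when $p=\infty$ and a Sobolev norm otherwise. Constants may now also depend on $\nu$.

**Corollary 5.3 (Interpolation).** *Let $\ell p>q$, and let $u_1,\dots,u_n\in[0,1]^q$ have pairwise distances at least $1/U$. For each of the following sets of conditions, one can compute $F\in C^\ell(\mathbb R^q)$ that satisfies them exactly and has $\|F\|_X$ within a factor $1+\epsilon$ of the least possible:*

*(i) $F(u_i)\in I_i$ for given closed intervals $I_i$, which may be single points;*

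*(ii) $F\ge0$ on $\mathbb R^q$ and $F(u_i)=b_i$, for given $b_i\in[1/U,1]$.*

*The expected time is $n\cdot\mathrm{poly}(\log(nU)/\epsilon)$.*

Theorem 5.2 and Corollary 5.3 are proved in Appendix B.5.

## 6 CONCLUSION

In fixed dimension, fitting a smooth function under convex losses reduces to a convex program of polylogarithmic treewidth, at the cost of a factor $1+\epsilon$ in smoothness. This gives nearly linear time approximation schemes for (1) robust and nonnegative P-splines with any $\ell_p$ penalty, (2) spline regression on scattered data, and (3) constrained $C^\ell$ and Sobolev interpolation.

The exponents in our bounds are large, and we make no claim of practical speed. We leave open whether the dependence on $\epsilon$ can be polylogarithmic for all $p$, and whether Corollary 5.3 holds without dependence on the separation. For nonnegative interpolation with zero data values, we obtain only the additive accuracy of Theorem 5.2.

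## A Background: Polynomial and Spline Approximation

Estimates of the following kind are classical (Dupont and Scott, 1980). We include a proof that covers grids and the endpoints $p=1,\infty$.

**Lemma A.1.** *(i) Let $Q$ be a cube of side $s$, let $f\in C^\ell(Q)$, and let $\rho=\sum_j\|\partial_j^\ell f\|_{L_p(Q)}$. If $\ell p>q$, the orthogonal projection $P$ of $f$ onto $\mathcal P$ satisfies*
$$\|\partial^\beta(f-P)\|_{L_p(Q)}\le Cs^{\ell-|\beta|}\rho\quad(|\beta|<\ell),\qquad\|f-P\|_{L_\infty(Q)}\le Cs^{\ell-q/p}\rho.$$

*(ii) Let $f$ be an array on a grid cube with $2s\ge2\ell$ points per side, and let $\rho=\sum_j\|\Delta_j^\ell f\|_p$. For every $p\in[1,\infty]$, its orthogonal projection $P$ onto $\mathcal P$ satisfies $\|P\|_\infty\le C\|f\|_\infty$, and $\|\Delta_j^r(f-P)\|_p\le Cs^{\ell-r}\rho$ for $r<\ell$.*

*Proof.* Write $D_j$ for $\partial_j$ or $\Delta_j$. Let $\Pi_j$ be the orthogonal projection onto polynomials of degree less than $\ell$ in variable $j$, and let $\Pi=\Pi_1\cdots\Pi_q$. In both settings, the normalized $p$-norms of such univariate polynomials are equivalent, uniformly in $s$. Hence $\Pi_j$ is bounded in every $p$-norm, and applying $D_j$ to such a polynomial costs a factor $C/s$.

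On each line in direction $j$, let $f_0$ be the Taylor or Newton polynomial of degree $\ell-1$ at the first point. Integrating or summing $\ell-r$ times gives $\|D_j^r(f-f_0)\|_p\le Cs^{\ell-r}\rho$. The same bound follows for $f-\Pi_jf=(f-f_0)-\Pi_j(f-f_0)$.

The identity $I-\Pi=\sum_j\Pi_1\cdots\Pi_{j-1}(I-\Pi_j)$ now gives $\|f-\Pi f\|_p\le Cs^\ell\rho$. Part (ii) follows from $f-\Pi f=(f-\Pi_jf)+\Pi_j(f-\Pi f)$.

For (i), let $f^{(i)}$ be the piecewise projection on the dyadic subcubes of side $s_i=2^{-i}s$. The difference $f^{(i+1)}-f^{(i)}$ is piecewise polynomial and has $L_p$ norm at most $Cs_i^\ell\rho$. So its derivative $\partial^\beta$ has $L_p$ norm at most $Cs_i^{\ell-|\beta|}\rho$, and its sup norm is at most $Cs_i^{\ell-q/p}\rho$. Both bounds sum geometrically. Finally, $\partial^\beta f^{(i)}\to\partial^\beta f$ uniformly for $|\beta|<\ell$, because the projections reproduce Taylor polynomials of degree $\ell-1$. ∎

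We also need a smoothing kernel that reproduces polynomials and barely increases norms.

**Lemma A.2.** *For $0<\eta\le1$ there is a smooth function $k$ supported in $[\eta,2]$ such that $\int k=1$, $\int y^rk(y)\,dy=0$ for $1\le r<\ell$, $\|k\|_1\le1+C\eta$, and $\|k^{(r)}\|_1\le C\eta^{-r}$ for $r\le\ell+1$.*

*Proof.* Fix a smooth probability density $\psi$ supported in $[1,2]$. Fix smooth functions $\psi_1,\dots,\psi_{\ell-1}$ supported there, such that for $0\le r'<\ell$ the integral $\int y^{r'}\psi_r$ is $1$ if $r'=r$ and $0$ otherwise. The density $\eta^{-1}\psi(y/\eta)$ has moments $m_r=O(\eta)$ for $1\le r<\ell$. Subtract $\sum_rm_r\psi_r$ from it. ∎

Finally, we use a local spline approximation operator (Lyche and Schumaker, 1975), taken as a tensor product. For knot spacing $h$, there is a linear map $\mathcal S$ into the splines of degree $\ell+1$ that reproduces all polynomials of degree at most $\ell+1$ in each variable. On a cell $Q$, the function $\mathcal SH$ depends only on the values of $H$ in the $Ch$-neighborhood $Q'$ of $Q$, and it is bounded by $C\|H\|_{L_\infty(Q')}$. Subtracting a Taylor polynomial and using Markov's inequality gives
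$$\|\partial^\alpha(H-\mathcal SH)\|_{L_\infty(Q)}\le Ch^{\ell+1-|\alpha|}\max_{|\gamma|=\ell+1}\|\partial^\gamma H\|_{L_\infty(Q')}\qquad(|\alpha|\le\ell).\tag{2}$$

## B Missing Proofs

### B.1 Proof of Lemma 2.2

Duplicate bags until the tree has degree at most three and each bag is responsible for at most one term or constraint. There are then $O(Z)$ bags. Give each bag its own copy of each of its variables, and equate copies along tree edges.

For every term or constraint, add variables $z$ and the equations $z=H\xi$. A constraint becomes the block $z\in K$. A term becomes the block $(z,t)$ with $t\ge\psi(z)$. Each of $\Psi_1\le1$ and $\Psi_2\le1$ becomes one global equation in the variables $t$ and a nonnegative slack. Truncate the new blocks to cubes of radius $\mathrm{poly}(Z\tau V)$, large enough not to change the optimum.

The equations are independent. Indeed, the copies of a variable are joined along a tree, and every other equation has a private variable. To each bag, assign its own equations, those of its incident edges, and the two global equations. This is a tree decomposition of width $O(\tau)$ as required in Theorem 2.1.

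Start from $\xi_0$ and set $t=\psi(H\xi_0)+1/(4Z)$ for every term. Both slacks are at least $1/4$. Convexity and the growth bound make each $\psi$ Lipschitz near $H\xi_0$, with constant $\mathrm{poly}(Z\tau V)$. So this point satisfies the equations and is the center of a ball of radius $1/\mathrm{poly}(Z\tau V)$ in the product of the blocks. Theorem 2.1 now gives the result. ∎

### B.2 Proof of Lemma 3.1

Let $m=T+1$ and $w_t=2^{-t}$. Fix a nondecreasing $C^\ell$ piecewise polynomial $\chi$ that is $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$.

*One axis.* Level $0$ consists of $I=[0,1]$, with $\theta_I=1$. At level $t$, write $I^+=I+[-w_t,w_t]$. We maintain the invariant that every real number lies in at most $t+1$ of the sets $I^+$ of level $t$.

To construct level $t$, color the intervals of level $t-1$ with colors $0,\dots,m-1$, so that the sets $I^+$ of one color are disjoint. By the invariant, a greedy sweep from left to right succeeds. The *cuts* of color $c$ are the points of $5w_t(c+m\mathbb Z)$. To split an interval $I$, create a child for each pair of consecutive cuts $z<z'$ of its color:
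$$I'=I\cap[z-w_t,\,z'+w_t],\qquad\theta_{I'}(u)=\theta_I(u)\Big[\chi\Big(\frac{u-z}{w_t}\Big)-\chi\Big(\frac{u-z'}{w_t}\Big)\Big].$$
Discard a child if $I'$ has empty interior, since its function then vanishes on $[0,1]$.

The bracketed factors lie in $[0,1]$ and sum to $1$. Each interval of level $t$ has endpoints in $w_t\mathbb Z$ and length at most $7mw_t$. Therefore each interval has $O(1)$ children.

We have $(I')^+\subseteq I^+\cap[z-2w_t,\,z'+2w_t]$. So a number $u$ lies in at most two enlarged children of $I$, and in two only if it is within $2w_t$ of a cut of the color of $I$. The cuts of all colors are distinct multiples of $5w_t$, so at most one cut is this close to $u$. At most one interval of that color has $u\in I^+$. Hence the number of enlarged intervals containing $u$ grows by at most one, which proves the invariant.

The function $\theta_{I'}$ is a product of factors in $[0,1]$, one for each level $i\le t$, whose derivatives of order $r$ are at most $Cw_i^{-r}$. In each term of the Leibniz expansion, at most $r$ factors are differentiated. Thus $|\theta_{I'}^{(r)}|\le C(\sum_{i\le t}w_i^{-1})^r\le Cw_t^{-r}$ for $r\le\ell$.

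*The tensor product.* A node of level $t$ is a $q$-tuple of intervals of level $t$, with the product box and the product function. Its children are all tuples of children. We split a node if $t<T$ and either $7mw_t\ge1$ or its box contains a data point. On each axis we split only the intervals needed for this.

Properties 1–3 follow from the one-dimensional statements. Each of the $m$ levels has overlap at most $m^q$, which gives property 4. Property 5 follows from the splitting rule and $7(T+1)<2^T$.

At most $n\mu$ split nodes contain data. The other split nodes have volume at least $(7m)^{-q}$, so there are $O(\mu^2)$ of them. Sorting the intervals and passing the data down the tree takes the stated time. ∎

### B.3 Proof of Theorem 4.1

Scaling to $M=1$ replaces $U$ by at most $U^2$. We may also assume $\phi_k(0)=0$. If $T<6$, then $d=O(\eta^{-q})$ and Lemma 2.2 applies directly, starting from the all-ones vector. So assume $T\ge6$. Then every $s_v$ is an integer with $\ell\le s_v\le d_0/2$.

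*Smoothness of the output.* The discrete Leibniz rule is
$$\Delta_j^\ell(\theta y)(k)=\sum_{r=0}^\ell\binom\ell r\,\Delta_j^{\ell-r}\theta(k)\,\Delta_j^ry(k+(\ell-r)e_j).$$
Sum it over the leaves, and apply (1) to the terms with $r<\ell$:
$$\Delta_j^\ell\widehat x(k)=\sum_{v\text{ leaf}}\theta_v(k)\,\Delta_j^\ell y_v(k)+\sum_{r<\ell}\binom\ell r\sum_{v\ne\rm root}\Delta_j^{\ell-r}\theta_v(k)\,(z_v-z_{\pi v})(k,j,r).$$
Only nodes at which the row is active contribute. There are at most $\mu$ of them, and the row is also active at their parents.

By Jensen's inequality, the first sum has $p$-norm at most $\mathcal E$. Since $|\Delta_j^{\ell-r}\theta_v|\le Cw_v^{r-\ell}$, the second has $p$-norm at most $C\mu\mathcal D$. Hence $\|L\widehat x\|_p\le1+CC_1\mu^2\eta\le1+\epsilon$.

*Loss of the output.* Fix a group $c$. For $v\in V_c$ we have $\Lambda_c\subseteq B_v^+$. So $|V_c|\le\mu$ and $\sum_v\omega_{v,c}\le W$. Let $e_v=\|A_cy_v-b_c\|_{p_0}$, and let $v_0\in V_c$ minimize $e_v$. On $\Lambda_c$,
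$$\widehat x=\sum_{v\in V_c}\theta_v(k_c)\,y_v+\sum_{v\in V_c}(\theta_v-\theta_v(k_c))(y_v-y_{v_0}).$$
Here $|\theta_v-\theta_v(k_c)|\le C/w_v\le C\eta$. By local conditioning, $A_c$ maps each term of the second sum to a vector of norm at most
$$C\kappa\eta\,\|A_c(y_v-y_{v_0})\|_{p_0}\le2C\kappa\eta\,e_v.$$
It follows that $\|A_c\widehat x-b_c\|_{p_0}\le\sum_v\omega_{v,c}e_v$. Apply Jensen's inequality to the power $p_0$ and to each $\phi_k$. This shows that the loss of $\widehat x$ is at most $\widetilde\Phi$. Also, $\widehat x\ge0$ if every $y_v\ge0$.

*A good feasible point.* Given $x$ as in the theorem, let every $y_v$ be the restriction of $x$. Let every stored polynomial be the projection of $x$ on its cube. Then $\mathcal E\le\|Lx\|_p\le1$.

The cubes of an internal node $v$ lie in $B_v^+$ and have bounded overlap. Let $\rho_v$ be the $p$-norm of the entries of $Lx$ whose rows are supported in $B_v^+$. By Lemma A.1(ii), the vector $z_v(\cdot,\cdot,r)$ is within $Cs_v^{\ell-r}\rho_v$ of the corresponding differences of $x$, in $p$-norm. At a leaf this error is zero.

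Now $w_v^{r-\ell}s_v^{\ell-r}\le\eta$, each node has $O(1)$ children, and $\|(\rho_v)_v\|_p\le\mu$. Therefore $\mathcal D\le C\mu\eta$, and the point is feasible. Its objective is at most $W^{p_0}\|Ax-b\|_{p_0}^{p_0}+\sum_k\phi_k(x_k)$, where $W^{p_0}\le1+\epsilon$. Its variables are $O(U)$ when polynomials are written in the monomial basis scaled to their cubes.

*Running time.* Each node has $O(\mu\eta^{-q})$ variables. Let the bag of $v$ contain the variables of $v$ and $\pi v$. There are $(n+d)\,\mathrm{poly}(\mu)$ bags, local terms and constraints.

For finite $p$, the bounds on $\mathcal E^p$ and $\mathcal D^p$ are the two sum constraints of Lemma 2.2. For $p=\infty$ they are lists of local constraints. Setting all arrays and polynomials to $1$ gives $\mathcal E=\mathcal D=0$, and this point serves as $\xi_0$. Lemma 2.2 applies with $V=\mathrm{poly}(ndU/\eta)$. ∎

### B.4 Proof of Theorem 5.1

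*Part (a).* Each leaf spline extends to a $C^\ell$ function on $\mathbb R^q$, so $F\in C^\ell(\Omega)$. Jensen's inequality gives $\Phi(F)\le\widetilde\Phi(g)$.

Away from cell boundaries, the Leibniz rule and (1) give, for $|\alpha|\le\ell$,
$$\partial^\alpha F=\sum_{v\text{ leaf}}\theta_v\,\partial^\alpha g_v+\sum_{\beta\le\alpha,\ \beta\ne\alpha}\binom\alpha\beta\sum_{v\ne\rm root}\partial^{\alpha-\beta}\theta_v\ \partial^\beta(g_v-g_{\pi v}).$$
The first sums form the jet $\sum_v\theta_vJg_v$. By convexity and $\theta_v\le\omega_v$, its seminorm has $L_p$ norm at most $\mathcal E(g)$.

In the remaining terms, $|\partial^{\alpha-\beta}\theta_v|\le Cw_v^{|\beta|-\ell}$ because $w_v\le1$. At most $\mu$ nodes contribute at any point. So these terms add at most $C\Gamma\mu\mathcal D(g)$.

*Part (b).* Let $\rho_v=R_{B_v^+}(f)$. Then $\rho_v\le1$ and $\|(\rho_v)_v\|_p\le\mu$. We will construct $g$ so that at every node
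$$\|g_v-f\|_v\le C\mu\eta^a\rho_v.\tag{3}$$
This gives the bound on $\mathcal D$, because $\|g_v-g_{\pi v}\|_v\le\|g_v-f\|_v+2^\ell\|g_{\pi v}-f\|_{\pi v}$ and each node has $O(1)$ children.

**Internal nodes.** Let $g_v$ be the projection of $f$ onto $\mathcal P$ on each cell. The seminorm $\nu$ controls the pure derivatives of order $\ell$. So Lemma A.1(i) gives both (3) and $|g_v-f|\le Cw_v^a$.

**Smoothing at a leaf.** Write $w=w_v$, $s=\eta w$ and $h=h_v=\eta^{\ell+2}s$. By properties 3 and 5, on each axis $j$ there is a direction $\sigma_j\in\{\pm1\}$ in which $B_v$ can be extended by $w$ inside $\Omega$. With $k$ from Lemma A.2, define
$$K(y)=\prod_js^{-1}k(\sigma_jy_j/s),\qquad f_v(u)=\int K(y)f(u+y)\,dy.$$
This operation reproduces $\mathcal P$. Also $\|K\|_1\le1+C\eta$, and $\|\partial^\gamma K\|_1\le C(\eta s)^{-|\gamma|}$ for $|\gamma|\le\ell+1$.

Tile $B_v$ by cubes $S$ of side $s$. Extend each one in the directions $\sigma$ to a cube $\widehat S$ of side $4s$. These cubes lie in $B_v^+\cap\Omega$ and have bounded overlap. If $u$ is within $\eta s$ of $S$, then $f_v(u)$ uses only values of $f$ on $\widehat S$. In particular, $f_v$ is defined there even if $u\notin\Omega$.

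Let $P$ be the projection of $f$ onto $\mathcal P$ on $\widehat S$, and put $e_S=s^{\ell-q/p}R_{\widehat S}(f)$. Near $S$, the function $f_v-P$ is the result of smoothing $f-P$. Lemma A.1(i) and Minkowski's inequality therefore give
$$\|\partial^\beta(f_v-f)\|_{L_p(S)}\le Cs^{\ell-|\beta|}R_{\widehat S}(f)\quad(|\beta|<\ell),\qquad\|f_v-f\|_{L_\infty(S)}\le Ce_S.\tag{4}$$

**Passing to a spline.** Placing the derivatives on $K$ shows that the derivatives of $f_v-P$ of order $\ell+1$ are at most $C(\eta s)^{-\ell-1}e_S$ within distance $\eta s$ of $S$. We have $Ch\le\eta s$ and $\mathcal SP=P$. Applying (2) to $f_v-P$ gives, for $|\alpha|\le\ell$,
$$\|\partial^\alpha(f_v-\mathcal Sf_v)\|_{L_\infty(S)}\le Ch^{\ell+1-|\alpha|}(\eta s)^{-\ell-1}e_S\le C\eta\,s^{-|\alpha|}e_S.\tag{5}$$
The corresponding bound in $L_p(S)$ is $C\eta\,s^{\ell-|\alpha|}R_{\widehat S}(f)$.

Let $c_v=\|\mathcal Sf_v-f\|_{L_\infty(B_v)}$, and set $g_v=\mathcal Sf_v+c_v$. By (4) and (5), $c_v\le Cs^{\ell-q/p}\rho_v$. Hence $f\le g_v\le f+Cw^a$ on $B_v$. Property 3 gives
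$$\|c_v\|_{L_p(B_v)}\le C\mu\,\eta^{\ell-q/p}\,w^\ell\rho_v.\tag{6}$$
Now sum (4) and (5) over the cubes $S$ in $p$-norm, and add (6). Since $w^{|\beta|-\ell}s^{\ell-|\beta|}\le\eta$ for $|\beta|<\ell$, we obtain (3). From (5) and (6) we also obtain
$$\|\nu(Jg_v-Jf_v)\|_{L_p(B_v)}\le C\Gamma\mu\eta^a\rho_v.\tag{7}$$

**The energy.** By (7) and the triangle inequality,
$$\mathcal E(g)\le\mathcal E((f_v)_v)+C\Gamma\mu^2\eta^a.$$
Smoothing commutes with differentiation, so $\nu(Jf_v(u))\le\int|K(y)|\,\nu(Jf(u+y))\,dy$. For $p=\infty$ this already gives $\mathcal E((f_v)_v)\le1+C\eta$.

Let $p<\infty$. For $u\in B_v$ and $y$ in the support of $K$, we have $u+y\in B_v^+\cap\Omega$. Property 2 then gives $\omega_v(u)\le\theta_v(u+y)+C\eta$. By Jensen's inequality and Fubini's theorem,
$$\int_{B_v}\omega_v\,\nu(Jf_v)^p\le(1+C\eta)^p\int_{B_v^+\cap\Omega}(\theta_v+C\eta)\,\nu(Jf)^p.$$
Summed over the leaves, the weights on the right total at most $1+C\mu\eta$ at each point. Hence $\mathcal E((f_v)_v)\le1+C\mu\eta$, which completes the proof. ∎

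### B.5 Proofs for Scattered Data

*Proof of Theorem 5.2.* Scale to $M=1$, which at most squares $U$, and assume $\phi_i(0)=0$.

*The midpoint rule.* Let $H$ be a vector-valued polynomial of bounded degree on a cell $Q$. Let $\overline H$ be its piecewise constant midpoint approximation, and let $|\cdot|$ be any seminorm. Apply Markov's inequality and the equivalence of polynomial norms to each linear functional dominated by $|\cdot|$. This gives
$$\sup_Q|H-\overline H|\le C\eta\sup_Q|H|\le C\eta\,\mathrm{vol}(Q)^{-1/p}\,\big\||H|\big\|_{L_p(Q)}.$$
The weights $\omega_v$ are constant on cells, and the cells of a node refine those of its parent. Hence $\overline{\mathcal E}=(1\pm C\eta)\mathcal E$ and $\overline{\mathcal D}=(1\pm C\eta)\mathcal D$ for every $g$.

*Correctness.* By Theorem 5.1(a), every feasible point gives
$$R(F)\le(1+C\eta)(1+\epsilon/2)+CC_1\Gamma\mu^3\eta^a\le1+\epsilon.$$
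It also gives $\Phi(F)\le\widetilde\Phi(g)$, and $F\ge0$ if the leaf splines are nonnegative.

Let $f\in C^\ell(\Omega)$ have $R(f)\le1$ and $\|f\|_\infty\le U$. The family in Theorem 5.1(b) is feasible, and its leaf splines are nonnegative if $f$ is. Its coefficients are $O(U)$ in the B-spline and scaled monomial bases. Only leaves of level $T$ contain data, so
$$\widetilde\Phi(g)\le\Phi(f)+CnU2^{-aT}\le\Phi(f)+\delta/2.$$
Therefore the output satisfies $\Phi(F)\le\Phi(f)+\delta$.

For $f\in W^{\ell,p}(\Omega)$, dilate $f$ slightly about the center of $\Omega$ and mollify with a positive kernel. This gives smooth functions $f_i\to f$ uniformly, with $\limsup R(f_i)\le R(f)$. It preserves nonnegativity and the sup bound. Apply the previous paragraph to $f_i/\max\{1,R(f_i)\}$ and pass to the limit.

*Running time.* Each node has $O(\mu\eta^{-(\ell+3)q})$ variables. Let its bag contain its own variables and those of its parent. There are $n\cdot\mathrm{poly}(\mu/\eta)$ bags, terms and constraints, and all terms and constraints are local. As before, the two norm bounds are sum constraints for finite $p$, and lists of local constraints for $p=\infty$.

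Nonnegativity on a cell is a convex condition on $O(1)$ coefficients. After scaling the cell to the unit cube, it is one fixed semialgebraic condition. By quantifier elimination it can be tested in $O(1)$ operations.

For $\xi_0$, let every $g_v$ be the constant $1/(8\Gamma)$. Then $\overline{\mathcal D}=0$ and $\overline{\mathcal E}\le1/2$, and nonnegativity holds with margin $c/\Gamma$. Lemma 2.2 applies with $V=\mathrm{poly}(U\Gamma2^T/\eta)$ and gives the stated time. To evaluate $JF$ at a point, descend through the at most $\mu$ nodes whose boxes contain it. ∎

*Proof of Corollary 5.3.* In case (ii), put $I_i=\{b_i\}$. If every $I_i$ contains $0$, return $F=0$. Otherwise, scale so that $\max_i\mathrm{dist}(0,I_i)=1$.

Choose smooth nonnegative bumps $\zeta_i$ with disjoint supports of radius $c/U$, with $\zeta_i(u_i)=1$, and with all derivatives of order at most $\ell$ bounded by $CU^\ell$. Let $\mathrm{OPT}$ be the infimum of the norm under the given conditions. The Sobolev embedding $\|f\|_\infty\le C\|f\|_X$ and these bumps show that $c\le\mathrm{OPT}\le CnU^\ell$.

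Work on the cube $\Omega'=[-1/\epsilon,\,1+1/\epsilon]^q$. After we rescale it to $\Omega$, a multiple of the rescaled norm $\nu$ is $O(\epsilon^{-\ell})$-admissible. Apply Theorem 5.2 with losses $\phi_i=\mathrm{dist}(\cdot,I_i)$, accuracy $\delta=c_1\epsilon U^{-\ell-1}$, and magnitude bound $\mathrm{poly}(nU/\epsilon)$. In case (ii), use its nonnegative version.

Try the budgets $M=c(1+\epsilon)^j$ in increasing order, and stop when the output has loss at most $\delta$. Every budget above $\mathrm{OPT}$ passes this test. So we stop after $O(\epsilon^{-1}\log(nU))$ calls, with a function whose norm on $\Omega'$ is at most $(1+\epsilon)^2\mathrm{OPT}$.

Multiply this function by a smooth cutoff with values in $[0,1]$ that equals $1$ on $[0,1]^q$, is supported inside $\Omega'$, and has derivatives of orders $1,\dots,\ell$ bounded by $C\epsilon$. Since $\nu$ is a norm on the whole jet, the Leibniz rule shows that the norm grows by a factor of at most $1+C\epsilon$. Call the result $F$.

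In case (i), add multiples of the bumps to move each $F(u_i)$ into $I_i$. This increases the norm by at most $CU^\ell\delta\le\epsilon\,\mathrm{OPT}$.

In case (ii), multiply $F$ by
$$1+\sum_i\Big(\frac{b_i}{F(u_i)}-1\Big)\zeta_i.$$
Each coefficient has magnitude at most $2U\delta$. So this factor is positive and lies within $\epsilon$ of $1$ in $C^\ell$. The product is nonnegative and interpolates exactly, and its norm is larger by a factor of at most $1+C\epsilon$.

Replacing $\epsilon$ by a small constant multiple of itself completes the proof. ∎
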